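# THE MEMORY COST OF HIDDEN GROUPS IN CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner that must serve every group of tasks has to decide what to keep before it knows what will matter. With group labels, balanced replay reaches worst-group excess risk $\varepsilon$ with $\widetilde O(Kd/\varepsilon^2)$ stored samples, for $K$ groups and $d$ parameters, however rare a group is. We determine the cost of removing the labels. Suppose that the rarest group supplies a fraction $\pi$ of the tasks, and that a task is large enough to evaluate a model but too small to train one. Then the optimal memory is $\widetilde\Theta(d/(\pi\varepsilon^2))$ samples, already for three groups. A uniform reservoir of tasks attains this bound. In the worst case no learner improves on it by more than logarithmic factors, whatever it stores or computes, even if the rare group appears superpolynomially often. The proof rests on a new simulation theorem: on a stream with rare batches of noisy parity equations, an arbitrary memory knows no more than a comparably sized buffer filled without knowing which batches are rare. We also show that $1/\pi$ can be replaced by $K$, with no separation assumption, if tasks are large enough to train a model or if all groups keep recurring.

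## 1 INTRODUCTION

In continual learning (CL), a model is updated on a sequence of tasks and retains only a small part of their data. Consider a diagnostic model that receives one batch of records at a time. Most batches come from a common population and a few from a rare one, and nothing marks which are which. For a long time one model suits both. Then a new population forces the model to change, and only the retained data can show whether the change harms the rare population.

Anonymous (2027) formalizes this setting as *group-robust continual learning* (GRCL). That paper shows that dividing a buffer of $M$ samples equally among $K$ known groups gives worst-group excess risk $\widetilde O(\sqrt{dK/M})$. For unknown groups it recovers a similar guarantee by identifying them first. This requires a known kernel that separates the groups and, in one variant, a correct parametric model and stationary arrivals. It leaves open whether some better method could dispense with such assumptions.

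One line of related work tries to do so by selecting diverse or informative samples (Aljundi et al., 2019; Yoon et al., 2022). Offline, unlabeled minorities can be protected by robust optimization (Hashimoto et al., 2018). Neither approach comes with a worst-group guarantee under bounded memory. Chen et al. (2022) prove that memory must grow linearly with the number of task distributions. Their bound holds for identified tasks and does not involve group frequencies.

A second line studies the memory needed to detect a rare component of a stream. For a component of frequency $\pi$ in a stream of length $T$, the needle problem requires $\Omega(1/(\pi^2T))$ bits (Lovett & Zhang, 2023; Braverman et al., 2024). Related bounds hold for mixtures and planted structures (Brown et al., 2022; Garg et al., 2026). All of these decay as $T$ grows, so they allow a learner to discover the rare group eventually and store it selectively from then on.

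Bounds that persist on long streams are known for parity learning (Raz, 2016; Garg et al., 2018). For $d$-bit equations of bias $\theta$, the memory bound $\Omega(d^2/\theta)$ of Garg et al. (2021) was recently improved to $\Omega(d^2/\theta^2)$ (arXiv:2612.49123). Streams in which every batch carries the signal are treated in arXiv:2612.42591. Rare batches behave differently. Scattered rare equations amount to bias $\pi\theta$ and cost a factor $1/\pi^2$. A rare batch can have a very large likelihood ratio, and we show that its cost is $1/\pi$. This answers the following question: **How much memory does group-robust CL need when the groups are hidden?**

Our main contributions are as follows.

- In Section 3, we prove that every label-free learner needs the memory of $\widetilde\Omega(d/(\pi\varepsilon^2))$ samples. The hard stream has three groups and one change point. The factor $1/\pi$ persists for convex losses.
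- The main tool, also in Section 3, reduces arbitrary streaming memories to buffers of examples.
- In Section 4, we match the lower bound with a uniform reservoir of tasks. We then remove the factor $1/\pi$ for large tasks and for recurring groups.

The table summarizes the results for tasks of $n\gtrsim\varepsilon^{-2}\log T$ samples. The two ranges of $n$ meet up to logarithmic factors.

| Group labels | Task size | Arrival order | Memory in samples |
|---|---|---|---|
| known (Anonymous, 2027) | any | arbitrary | $\widetilde O(Kd/\varepsilon^2)$ |
| hidden | $n\gtrsim d/\varepsilon^2$ | arbitrary | $\widetilde O(Kd/\varepsilon^2)$ |
| hidden | $n\ll d/\varepsilon^2$ | all groups recur | $O(Kd/\varepsilon^2)$ |
| hidden | $n\ll d/\varepsilon^2$ | arbitrary | $\widetilde\Theta(d/(\pi\varepsilon^2))$ |

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

In this section, we describe the task stream and the learners covered by our lower bound.

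### 2.1 GRCL with Hidden Groups

There are $K$ unknown distributions $\mathcal D_1,\dots,\mathcal D_K$ and an arrival sequence $I_1,\dots,I_T\in[K]$, fixed in advance. Task $D_t$ consists of $n$ fresh independent samples from $\mathcal D_{I_t}$. The learner sees $D_t$ but not $I_t$. Every group appears at least $N$ times, so every group has frequency at least $N/T$.

**Assumption 1.** *The parameter set $\mathcal W\subset\mathbb R^d$ is compact and lies in the Euclidean ball of radius 2. The loss $\ell(w,z)$ takes values in $[0,1]$ and is 1-Lipschitz in $w$.*

Let $L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w,z)$, and define

$$\phi(w)=\max_{k\in[K]}L_k(w),\qquad \mathcal E(w)=\phi(w)-\min_{w'\in\mathcal W}\phi(w').$$

Anonymous (2027) also allows a KL penalty of strength $\lambda$ toward uniform group weights. That objective lies between $\phi-\lambda\ln K$ and $\phi$, so our results extend to it, with different constants, when $\lambda\ln K\le\varepsilon$.

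### 2.2 Learners with Bounded Memory

A learner with $S$ bits has a state $V_t$ taking at most $2^S$ values. The state $V_t$ is an arbitrary function of $t$, $V_{t-1}$, $D_t$ and a random seed. The output $w_T$ is a function of $V_T$ and the seed. The learner knows $\ell,n,N,T$ and $\varepsilon$, and is not charged for computation, the seed or the current task. The state may hold samples, weights, sketches or a generative model.

We call a learner **$\varepsilon$-robust** if $\Pr[\mathcal E(w_T)\le\varepsilon]\ge2/3$ for all distributions and arrival sequences as above. Expected excess risk at most $\varepsilon/3$ implies this property. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 A MEMORY LOWER BOUND FOR EVERY LEARNER

In this section, we state the lower bound and the simulation theorem behind it.

### 3.1 The Lower Bound

**Theorem 1.** *Suppose that $\varepsilon\le c$, $N\le cT$ and $\max\{1,n\varepsilon^2\}\log^2(nT)\le cd$. There are two losses satisfying Assumption 1, on samples of at most $d$ bits, with the following properties.*

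*(a) For the first loss, every $\varepsilon$-robust learner has*
$$\max\{S,d\}\ \ge\ \frac{c\,d^2}{\varepsilon^2\log^2(nT)}\cdot\frac TN .$$

*(b) The second loss is convex, and every $\varepsilon$-robust learner has*
$$\max\{S,d\}\ \ge\ \frac{c\,d}{\varepsilon^2\log(nT)}\cdot\frac TN .$$

*Both bounds hold even if robustness is required only for $K\le3$.*

The proof is in Appendix A. The hard stream first mixes a common and a rare group independently. A third group then pushes the model into the one region where the first two have different risks.

Once $n\ge C\varepsilon^{-2}\log T$, an observer who knew the three distributions could label every task correctly with high probability. Thus separation of the groups does not suffice. The known kernel in Anonymous (2027) supplies something more, namely advance knowledge of a statistic that reveals the separation.

### 3.2 Simulating an Arbitrary Memory by a Buffer

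Let $\xi$ be a uniformly random vector over $\mathbb F_2$. Consider a stream of $T$ tasks with $\nu$ *positions* each. Position $i$ carries an equation $(a_i,b_i)$, where $a_i$ lies in a fixed set $\mathcal A_i$ of $2^D$ vectors and $b_i\in\{\pm1\}$. Put

$$\chi_i(\xi)=b_i(-1)^{a_i\cdot\xi}.$$

Under the null law $Q$, all equations are uniform, independent of each other, and independent of $\xi$. Under the planted law $P$, each task is independently *rare* with probability $\pi$. Given $\xi$ and the rare tasks, the equations are independent. Those in rare tasks have density $1+\theta\chi_i(\xi)$, and the others are uniform. Inner products and norms of functions of $\xi$ refer to the uniform distribution.

For an algorithm with $S$ bits, set

$$\Gamma=\nu T,\quad g=\log_2\Gamma,\quad J=\Big\lfloor\frac D{8g}\Big\rfloor,\quad m=\frac{J}{4000\,\theta^2},\quad U=\Big\lceil48g\Big(1+\frac SD\Big)\Big\rceil .$$

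Let $\sigma$ be a random set containing each task independently with probability $\pi$. For a set $\mathcal C$ of positions, let $\mathcal C_\sigma$ consist of those lying in tasks of $\sigma$. For a set $A$ of positions and $\tau\in[0,1]$, define

$$\Lambda^\tau_A=\sum_{A'\subseteq A,\ |A'|\le J}\tau^{|A'|}\prod_{i\in A'}\chi_i,\qquad F_{\mathcal C}=\mathbb E_\sigma\Big[\mathbf 1\{|\mathcal C_\sigma|\le m\}\,\Lambda^\theta_{\mathcal C_\sigma}\Big].$$

Without the two truncations, $F_{\mathcal C}$ would be the likelihood of $\xi$ given only the equations in $\mathcal C$.

**Theorem 2 (Buffer simulation).** *Suppose that*
$$g\ge10,\qquad D\ge100g^2,\qquad 0<\theta\le\tfrac12,\qquad 3g\nu\le m,\qquad 12\pi U\le m. \tag{1}$$
*Let $V_T$ be the final state of a deterministic $S$-bit algorithm, and let $\psi(v,\xi)\in[0,1]$ be any test. There is a set $\mathcal C$ of at most $U$ positions, depending on the stream, such that*
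$$\Big|\,\mathbb E_P\,\psi(V_T,\xi)-\mathbb E_Q\big\langle\psi(V_T,\cdot),F_{\mathcal C}\big\rangle\Big|\le 11/\Gamma. \tag{2}$$
*Consequently:*

*(i) if $\mathbb E_\xi\psi(v,\xi)\le2^{-D}$ for every $v$, then $\mathbb E_P\psi\le12/\Gamma$;*

*(ii) for every test, $|\mathbb E_P\psi-\mathbb E_Q\psi|\le4\theta\sqrt{\pi U}+12/\Gamma$.*

The proof is in Appendix A. In (2), the buffer is chosen under the null law, and the rare tasks are drawn afterwards. The buffer therefore holds at most $\pi U$ rare equations in expectation, just as a random sample would.

We build the buffer online by adding each new task and then deleting equations that barely affect the test. The main step shows that any set of more than $U$ equations contains one that can be deleted. Roughly, an equation matters only if it hits a large Fourier coefficient of a function determined by the others, which has probability $2^{-\Omega(D)}$. These events can be strongly dependent. We use the noise to extract an $\Omega(1/g)$ fraction of them that are conditionally independent, which is enough for a union bound over all memory states.

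Several ingredients have precedents. Raz (2016) simulates a general memory by a structured one. The scarcity of large Fourier coefficients also underlies Garg et al. (2018). Truncating an expansion when it first reaches a fixed degree comes from Forbes & Kelley (2018). The intersection argument in Lemma 3 adapts a classical inequality for increasing events (Grimmett, 1999). For $\pi=\nu=1$, Theorem 2 gives a weaker form of the known noisy-parity bound, and we claim no novelty in that case.

## 4 REPLAY ALGORITHM DESIGN WITH MATCHING GUARANTEES

In this section, we combine one model update with three buffer rules. None of them assigns tasks to groups.

### 4.1 A Label-Free Model Update

Let $\hat L_t(w)$ be the average loss on $D_t$. Fix $\delta\le1/2$, assume $n\ge2\varepsilon^{-2}\ln(T/\delta)$, and put $j=\lceil C_1d/(n\varepsilon^2)\rceil$ for a sufficiently large absolute constant $C_1$. For a set $\mathcal M$ of stored tasks, define

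$$\hat\phi_{\mathcal M}(w)=\text{the } j\text{-th largest of the values } \hat L_t(w),\ t\in\mathcal M,$$

with $\hat\phi_{\mathcal M}=-\infty$ if $|\mathcal M|<j$. As in median-of-means estimation (Lugosi & Mendelson, 2019), the order statistic discards the few batches that are misleading at a given $w$.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $\mathcal M$ and $w$:*

*(i) $\hat\phi_{\mathcal M}(w)\le\phi(w)+\varepsilon$;*

*(ii) $\hat\phi_{\mathcal M}(w)\ge L_k(w)-\varepsilon$ whenever $\mathcal M$ contains at least $2j-1$ tasks of group $k$.*

**Algorithm 1: Label-free replay**

1. Start with $\mathcal M=\emptyset$ and any $w_0\in\mathcal W$.
2. For $t=1,\dots,T$, receive $D_t$ and apply one fixed rule:
   - RESERVOIR: maintain a uniform sample of $R$ whole tasks (Vitter, 1985).
   - NOVELTY: store $D_t$ if $\hat L_t(w)>\hat\phi_{\mathcal M}(w)+2\varepsilon$ for some $w$.
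   - MISTAKE: store $D_t$ if this inequality holds at $w=w_{t-1}$.
3. After each task, choose $w_t\in\arg\min\hat\phi_{\mathcal M}$ if $\mathcal M$ has changed. Otherwise set $w_t=w_{t-1}$.

### 4.2 Optimality of the Uniform Reservoir

**Proposition 1.** *Suppose that $N\ge2j-1$. With $R=\min\{T,\lceil(4j+8\ln(T/\delta))T/N\rceil\}$, RESERVOIR satisfies $\mathcal E(w_T)\le2\varepsilon$ with probability at least $1-2\delta$.*

Together with Theorem 1, this determines the optimal memory.

**Corollary 1.** *Suppose that $\varepsilon\le c$, $N\le cT$, $Nn\ge Cd/\varepsilon^2$ and*
$$\frac{C\log T}{\varepsilon^2}\le n\le\frac{c\,d}{\varepsilon^2\log^2(nT)}.$$
*In the worst case over losses satisfying Assumption 1 on $d$-bit samples, the least memory of an $\varepsilon$-robust learner is $dM^*$ bits, where*
$$\frac{c}{\log^2(nT)}\cdot\frac{d}{\varepsilon^2}\cdot\frac TN\ \le\ M^*\ \le\ C\cdot\frac d{\varepsilon^2}\cdot\frac TN .$$

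In this range, the inverse frequency $T/N$ takes the place of $K$ in the rate $\sqrt{dK/M}$. The condition on $Nn$ only asks that each group supply enough data to be learned.

### 4.3 Large Tasks and Recurring Groups

The next two results show that the lower bound needs both small tasks and a change in the arrival pattern.

**Proposition 2.** *Suppose that $n\ge C_1d/\varepsilon^2$, so that $j=1$. With probability at least $1-\delta$, NOVELTY stores at most $K$ tasks and $\mathcal E(w_T)\le4\varepsilon$. This holds even for $N=1$.*

After trimming tasks to the smallest admissible size, the buffer holds $O(K(d+\log(T/\delta))/\varepsilon^2)$ samples.

**Proposition 3.** *Suppose that every $H$ consecutive tasks include all groups, and that $T\ge(2jK+1)(H+1)$. With probability at least $1-2\delta$, MISTAKE stores at most $2jK$ tasks, and the model held during its longest run of rejected tasks has excess risk at most $4\varepsilon$.*

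This buffer holds $O(K(d/\varepsilon^2+n))$ samples. Returning the longest-surviving model is the pocket rule of Gallant (1990). For independent arrivals with frequencies at least $\pi$, the recurrence condition holds with probability $1-\delta$ for $H=\lceil\pi^{-1}\ln(KT/\delta)\rceil$, by a union bound. Proposition 3 therefore covers the stationary setting of Anonymous (2027) without a kernel, a parametric family or a separation condition. All proofs for this section are in Appendix B.

## 5 CONCLUSION

When groups are hidden, tasks are small and the arrival pattern can change, the memory needed for group robustness is inversely proportional to the rarest frequency, and a uniform reservoir of tasks is optimal up to logarithmic factors. Removing any one of these three conditions restores the cost of balanced replay.

The lower bound is a worst-case statement, and particular families of distributions may be easier. Our algorithms assume exact optimization and need not be computationally efficient. We leave open the logarithmic gaps in memory and task size, and the optimal bound for convex losses.

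## A MISSING DETAILS IN SECTION 3

### A.1 Truncated Likelihoods

Assume (1), and put $\eta=\Gamma^{-2}$. Then $J\ge12g$, so $2^{-J}\le\eta$. Also $\Gamma^J\le2^{D/8}$. Let $\Delta^\tau_A$ be the sum of the terms of $\Lambda^\tau_A$ with $|A'|=J$. Counting terms gives, for every stream,

$$\|\Lambda^\tau_A\|_\infty,\quad\|\Delta^\tau_A\|_\infty,\quad\|\Lambda^\tau_A-\Delta^\tau_A\|_\infty,\quad\|F_{\mathcal C}\|_\infty\ \le\ 2\Gamma^J. \tag{3}$$

If $|\mathcal C|\le U+\nu$, then $|\mathcal C_\sigma|/\nu$ is a sum of independent $[0,1]$ variables with mean at most $m/(12\nu)+1$. Such a sum exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. Since $m/\nu\ge3g\ge30$, we may take $x=m/\nu-1\ge2g$. Hence

$$\Pr_\sigma\big[|\mathcal C_\sigma|>m-\nu\big]\le\eta. \tag{4}$$

Let $\mathcal I$ be the event that the vectors $a_i$ at any $2J$ or fewer distinct positions are linearly independent. The vectors at a fixed nonempty set of positions sum to zero with probability at most $2^{-D}$. Thus $Q(\mathcal I^c)\le\Gamma^{2J}2^{-D}\le2^{-3D/4}$. On $\mathcal I$, the functions $\chi_i(\xi)$ are $2J$-wise independent uniform signs.

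**Lemma 2.** *Let $|A|\le m$ and $0\le\tau\le2\theta$. On $\mathcal I$,*
$$\|\Lambda^\tau_A-1\|_2^2\le e^{\tau^2|A|}-1,\qquad\|\Delta^\tau_A\|_2\le2^{-J},\qquad\|\Lambda^\tau_A\|_1\le3 .$$

*Proof.* We have $\tau^2|A|\le J/1000$. Products of at most $J$ of the $\chi_i$ are orthonormal. This gives the first bound, and also
$$\|\Delta_A^\tau\|_2^2=\binom{|A|}J\tau^{2J}\le(e\tau^2|A|/J)^J\le4^{-J}.$$

For the third bound, let $s=\sum_{i\in A}\chi_i$. Then $\mathbb E_\xi s^{2J}\le(2J-1)!!\,|A|^J\le(J|A|)^J$, so
$$\Pr_\xi[\tau|s|>J/8]\le(64\tau^2|A|/J)^J\le15^{-J}.$$
By Cauchy–Schwarz, this event contributes at most $e^{J/2000}15^{-J/2}\le1/3$ to $\|\Lambda^\tau_A\|_1$.

Now fix $\xi$ with $\tau|s|\le J/8$, and let $f(z)=\prod_{i\in A}(1+z\tau\chi_i)$. The inequality $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$ shows that, on the circle $|z|=2$,
$$|f(z)|\le\exp(2\tau|s|+2\tau^2|A|)\le(4/3)^J.$$
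Cauchy's estimate for the coefficients of degree above $J$ gives $|f(1)-\Lambda^\tau_A|\le(2/3)^J$. Since $f(1)\ge0$, we get $\Lambda^\tau_A\ge-2/3$ at this $\xi$.

The negative part of $\Lambda^\tau_A$ therefore has mean at most 1. Since $\mathbb E_\xi\Lambda^\tau_A=1$, the third bound follows. □

### A.2 Every Large Buffer Has a Removable Equation

**Lemma 3.** *Fix a family of at most $T2^S$ functions $h(\xi)\in[0,1]$. There is an event $\mathcal G\subseteq\mathcal I$ with $Q(\mathcal G^c)\le2^{1-3D/4}$ on which the following holds. For every $h$ in the family and every $\mathcal C$ with $U<|\mathcal C|\le U+\nu$, some $i\in\mathcal C$ satisfies*
$$|\langle h,F_{\mathcal C}-F_{\mathcal C\setminus i}\rangle|\le4\eta .$$

*Proof.* Fix $h$ and the set of positions $\mathcal C$.

**Step 1: subsampling.** For $i\in\mathcal C$ and $B\subseteq\mathcal C\setminus i$, define
$$G_{i,B}=\mathbb E_\sigma\Big[\mathbf 1\{i\in\mathcal C_\sigma,\ |\mathcal C_\sigma|\le m\}\big(\Lambda^{2\theta}_{\mathcal C_\sigma\cap B}-\Delta^{2\theta}_{\mathcal C_\sigma\cap B}\big)\Big],\qquad Y_{i,B}=|\langle hG_{i,B},\chi_i\rangle| .$$
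The function $G_{i,B}$ depends on the stream only through the equations in $B$. On $\mathcal I$, Lemma 2 gives $Y_{i,B}\le4$.

For $i\notin A$ we have
$$\Lambda^\theta_{A\cup i}-\Lambda^\theta_A=\theta\chi_i(\Lambda^\theta_A-\Delta^\theta_A). \tag{5}$$
A uniformly random subset $B$ of $\mathcal C\setminus i$ contains a given set $A'\subseteq\mathcal C\setminus i$ with probability $2^{-|A'|}$, which cancels the doubling of $\theta$. Therefore
$$F_{\mathcal C}-F_{\mathcal C\setminus i}=\theta\chi_i\,\mathbb E_BG_{i,B}-\mathbb E_\sigma\Big[\mathbf 1\{|\mathcal C_\sigma\setminus i|\le m<|\mathcal C_\sigma|\}\,\Lambda^\theta_{\mathcal C_\sigma\setminus i}\Big].$$
On $\mathcal I$, the last term has $L^1$ norm at most $3\eta$, by (4) and Lemma 2.

Suppose that $\mathcal I$ holds and the conclusion fails for $(h,\mathcal C)$. Then $\mathbb E_BY_{i,B}>\eta$ for every $i$. Since $Y_{i,B}\le4$,
$$\Pr_B[Y_{i,B}\ge\eta/2]\ge\eta/8\qquad\text{for every }i\in\mathcal C. \tag{6}$$

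**Step 2: one subset that works for many positions.** Let $r=\lceil2g\rceil+4$, so that $r\le3g$ and $2^{-r}\le\eta/16$. Let $H_1,\dots,H_r$ be independent subsets of $\mathcal C$, each containing every position independently with probability $p=2^{-1/r}$. Then $B=(H_1\cap\dots\cap H_r)\setminus i$ is a uniform subset of $\mathcal C\setminus i$.

Say that a set $H\subseteq\mathcal C\setminus i$ *exposes* $i$ if
$$\Pr\big[Y_{i,B}\ge\eta/2\ \big|\ H_1\setminus i=H\big]>\frac{\eta}{16r},$$
where the probability is over the random subsets, with the stream fixed. Under this conditioning $B\subseteq H$. Hence exposure depends only on the equations in $H\cup\{i\}$.

By symmetry, for each $l$, the probability that $Y_{i,B}\ge\eta/2$ while $H_l\setminus i$ does not expose $i$ is at most $\eta/(16r)$. So (6) implies
$$\frac\eta8\le\Pr[H_1\setminus i\text{ exposes }i]^r+\frac\eta{16}.$$
It follows that $\Pr[H_1\setminus i\text{ exposes }i]\ge1/2$.

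The event $i\notin H_1$ is independent of $H_1\setminus i$ and has probability $1-p\ge1/(2r)$. Summing over $i$, the expected number of positions outside $H_1$ that $H_1$ exposes is at least $|\mathcal C|/(4r)$. Thus there are disjoint sets $H,X\subseteq\mathcal C$ such that
$$|X|\ge|\mathcal C|/(12g)\qquad\text{and}\qquad H\text{ exposes every }i\in X. \tag{7}$$

**Step 3: the probability of (7).** Fix disjoint $H,X\subseteq\mathcal C$ and condition on the equations in $H$. For $i\in X$ and $B\subseteq H$, the function $hG_{i,B}$ is now fixed, while $a_i$ is uniform on $2^D$ vectors. Parseval's identity and (3) give
$$\mathbb E\,Y_{i,B}^2\le2^{-D}\|hG_{i,B}\|_2^2\le4\cdot2^{-3D/4}.$$
Hence $Y_{i,B}\ge\eta/2$ with probability at most $16\eta^{-2}2^{-3D/4}$. Averaging over $B$ and applying Markov's inequality, $H$ exposes $i$ with probability at most
$$256\,r\,\eta^{-3}2^{-3D/4}\le2^{-D/2}.$$
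Given the equations in $H$, these events are independent over $i\in X$. So (7) has probability at most $2^{-D|\mathcal C|/(24g)}$.

For each size $u$, the number of triples $(\mathcal C,H,X)$ with $|\mathcal C|=u$ is at most $(3\Gamma)^u\le2^{Du/(48g)}$, because $D\ge100g^2$. A union bound over $h$, the $\nu$ possible sizes and these triples gives probability at most
$$T2^S\cdot\nu\cdot2^{-DU/(48g)}\le\Gamma2^{-D}\le2^{-3D/4}.$$
Let $\mathcal G$ be the event that $\mathcal I$ holds and (7) occurs for no choice of $h,\mathcal C,H,X$. □

### A.3 Proof of Theorem 2

Let $\psi_t(v,\xi)\in[0,1]$ be the expectation of $\psi(V_T,\xi)$ under $P$, given $\xi$, when the algorithm is started from state $v$ after task $t$. These functions do not depend on the realized stream. Apply Lemma 3 to the family $\{\psi_t(v,\cdot)\}$ with $1\le t\le T$. We will repeatedly use
$$4\Gamma^J\,Q(\mathcal G^c)\le\eta. \tag{8}$$
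By (8), a quantity that is always at most $4\Gamma^J$, and at most $x\ge0$ on $\mathcal G$, has $Q$-expectation at most $x+\eta$.

Set $\mathcal C^0=\emptyset$. Let $\mathcal P_t$ be the positions of task $t$, and put $h_t=\psi_t(V_t,\cdot)$. To form $\mathcal C^t$, start from $\mathcal C=\mathcal C^{t-1}\cup\mathcal P_t$. While $|\mathcal C|>U$, delete a position $i$ minimizing $|\langle h_t,F_{\mathcal C}-F_{\mathcal C\setminus i}\rangle|$. The resulting set depends only on the first $t$ tasks. Define
$$x_t=\mathbb E_Q\langle h_t,F_{\mathcal C^t}\rangle .$$
Then $x_0=\mathbb E_P\psi$, and $x_T$ is the second term in (2) with $\mathcal C=\mathcal C^T$. We bound $|x_t-x_{t-1}|$ in two parts.

**Adding a task.** Let $R_t=\prod_{i\in\mathcal P_t}(1+\theta\chi_i)$. Given $\xi$, task $t$ has density $1-\pi+\pi R_t$ with respect to $Q$. By the definition of $\psi_{t-1}$,
$$x_{t-1}=\mathbb E_Q\big\langle h_t,\ F_{\mathcal C^{t-1}}(1-\pi+\pi R_t)\big\rangle .$$
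Write $A=\mathcal C^{t-1}_\sigma$. Splitting on whether $t\in\sigma$ gives
$$\begin{aligned}F_{\mathcal C^{t-1}}(1-\pi+\pi R_t)-F_{\mathcal C^{t-1}\cup\mathcal P_t}={}&\pi\,\mathbb E_\sigma\big[\mathbf 1\{m-\nu<|A|\le m\}\Lambda^\theta_AR_t\big]\\&+\pi\,\mathbb E_\sigma\big[\mathbf 1\{|A|\le m-\nu\}(\Lambda^\theta_AR_t-\Lambda^\theta_{A\cup\mathcal P_t})\big].\end{aligned}$$

For every $\xi$, the factor $R_t$ is nonnegative, has $Q$-mean 1 and is independent of the earlier tasks. After integrating it out, (4), Lemma 2 and (8) bound the expected $L^1$ norm of the first term by $4\eta$.

For the second term, let $A_i=A\cup\{l\in\mathcal P_t:l<i\}$. Repeated use of (5) gives
$$\Lambda^\theta_AR_t-\Lambda^\theta_{A\cup\mathcal P_t}=\sum_{i\in\mathcal P_t}\theta\chi_i\,\Delta^\theta_{A_i}\prod_{l\in\mathcal P_t,\ l>i}(1+\theta\chi_l).$$
Take absolute values and integrate out the last product in each summand. Since $|A_i|\le m$, Lemma 2 and (8) bound the contribution of each summand by $2^{-J}+\eta\le2\eta$. Adding a task therefore changes the expectation by at most $(2\nu+4)\eta$.

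**Deleting positions.** At most $\nu$ positions are deleted. On $\mathcal G$, each deletion changes the inner product by at most $4\eta$. By (3) and (8), the expected total change is at most $(4\nu+1)\eta$.

Hence $|x_t-x_{t-1}|\le11\nu\eta$. Summing over $t$ gives $11\Gamma\eta=11/\Gamma$, which proves (2).

For (i), the bound (3) gives $|\langle\psi(V_T,\cdot),F_{\mathcal C}\rangle|\le2\Gamma^J2^{-D}\le1/\Gamma$.

For (ii), on $\mathcal I$ and for $|A|\le m$, Lemma 2 gives
$$\|\Lambda^\theta_A-1\|_1\le\min\Big\{4,\sqrt{e^{\theta^2|A|}-1}\Big\}\le4\theta\sqrt{|A|}.$$
By (4) and Jensen's inequality, $\|F_{\mathcal C}-1\|_1\le4\theta\sqrt{\pi U}+\eta$ on $\mathcal I$. Since $\mathbb E_Q\psi=\mathbb E_Q\langle\psi(V_T,\cdot),1\rangle$, the claim follows from (2), (8) and $2\eta\le1/\Gamma$. □

### A.4 Proof of Theorem 1

**The stream.** Put $D=\lfloor d/24\rfloor$, $\theta=200\varepsilon$ and $\pi=40N/T$. Draw $\xi=(x,y)$ uniformly from $\mathbb F_2^D\times\mathbb F_2^D$. There are three groups.

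- The *common* group is uniform on tuples $(a,b,a',b')$ with $a,a'\in\mathbb F_2^D$ and $b,b'\in\{\pm1\}$.
- The *rare* group has density $(1+\theta b(-1)^{a\cdot x})(1+\theta b'(-1)^{a'\cdot y})$ with respect to the common group.
- The *late* group always returns the sample $x$.

A sample takes at most $2D+3\le d$ bits. Each of the first $T-N$ tasks is independently rare with probability $\pi$ and common otherwise. The last $N$ tasks are late.

For small $c$ we have $\pi\le1/2$, so the numbers of rare and of common tasks both have mean at least $39N$. By Chebyshev's inequality, both are at least $N$ with probability at least $17/18$. An $\varepsilon$-robust learner therefore succeeds on this stream with probability at least $\frac23\cdot\frac{17}{18}>0.62$.

The first $T-N$ tasks follow the planted law of Section 3.2 with $\nu=2n$, where $\mathcal A_i$ alternates between $\mathbb F_2^D\times\{0\}$ and $\{0\}\times\mathbb F_2^D$. Here
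$$g=\Theta(\log(nT)),\qquad m=\Theta\big(d/(g\varepsilon^2)\big),\qquad U=O\big(g\max\{S,d\}/d\big). \tag{9}$$
For small $c$, the first four conditions in (1) hold. Once the seed is fixed, the learner's output is a function of $V_{T-N}$ and $x$. We apply Theorem 2 for each seed and then average.

**The parameter space.** We use a packing construction as in Feldman (2016). Let $\mathbb B$ be the unit ball in dimension $d'=\lfloor d/2\rfloor$. Two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-d'/8}$. By a union bound, there are unit vectors $(e_q)_{q\in\mathbb F_2^D}$ with pairwise inner products at most $1/2$. Define
$$\beta_q(u)=\max\{0,\ u\cdot e_q-7/8\}\in[0,1/8],\qquad u\in\mathbb B .$$
At most one $\beta_q(u)$ is positive, because $\|e_q+e_{q'}\|\le\sqrt3<7/4$ for $q\ne q'$. Consequently, every sum $\sum_qc_q\beta_q$ with $|c_q|\le1$ is 1-Lipschitz on $\mathbb B$.

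**Part (a).** On $\mathcal W=\mathbb B\times\mathbb B$, with $w=(u,u')$, let
$$\ell(w,(a,b,a',b'))=\frac12+\frac b2\sum_q(-1)^{a\cdot q}\beta_q(u)-\frac{b'}2\sum_q(-1)^{a'\cdot q}\beta_q(u'),\qquad\ell(w,x)=\frac9{16}-\frac{\beta_x(u)}2 .$$
Assumption 1 holds. The common, rare and late risks are
$$\frac12,\qquad\frac12+\frac\theta2\big(\beta_x(u)-\beta_y(u')\big),\qquad\frac12+\frac12\Big(\frac18-\beta_x(u)\Big).$$
Thus $\min\phi=1/2$, attained at $(e_x,e_y)$. If $\beta_y(u')=0$, then
$$\mathcal E(w)\ge\frac\theta2\max\Big\{\beta_x(u),\frac18-\beta_x(u)\Big\}\ge\frac\theta{32}>\varepsilon .$$

Let $\psi(v,(x,y))$ indicate that the output determined by $(v,x)$ has $\beta_y(u')>0$. For each $(v,x)$, at most one $y$ qualifies, so $\mathbb E_\xi\psi(v,\xi)\le2^{-D}$. If $12\pi U\le m$, Theorem 2(i) would bound the success probability by $12/\Gamma<0.62$. Hence $U>m/(12\pi)$, and (9) gives part (a).

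**Part (b).** On $\mathcal W=\mathbb B$, let
$$\ell(u,(a,b,a',b'))=\sum_q\mathbf 1\{b=(-1)^{a\cdot q}\}\beta_q(u),\qquad\ell(u,x)=\frac{1-u\cdot e_x}2 .$$
This loss is convex and satisfies Assumption 1. Put $s=8\,u\cdot e_x-7$. The common risk is at least $s/16$, the rare risk is at least $(1+\theta)s/16$, and the late risk equals $(1-s)/16$. Both inequalities are equalities when $u$ is a multiple of $e_x$ with $s\ge0$.

Compare our stream with the two-group stream whose first $T-N$ tasks are all common, which corresponds to the law $Q$. In the two-group stream, $\mathcal E(u)\ge|s-s_0|/16$ with $s_0=1/2$. With all three groups, $\mathcal E(u)\ge|s-s_1|/16$ with $s_1=1/(2+\theta)$. Moreover, $s_0-s_1\ge\theta/5>32\varepsilon$.

Let $\psi$ indicate that the output has $s<(s_0+s_1)/2$. Robustness gives $\mathbb E_P\psi\ge0.62$ and $\mathbb E_Q\psi\le1/3$. If $12\pi U\le m$, Theorem 2(ii) implies $4\theta\sqrt{\pi U}\ge1/4$. Otherwise $\pi U>m/12\ge1/(400\theta^2)$, since $J\ge120$. In both cases $U\ge1/(400\pi\theta^2)$, and (9) gives part (b). □

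## B MISSING DETAILS IN SECTION 4

Let $w^*$ minimize $\phi$.

*Proof of Lemma 1.* Fix a set $A$ of $j$ tasks, and let
$$Z_A=\sup_{w\in\mathcal W}\Big|\frac1j\sum_{t\in A}\big(\hat L_t(w)-L_{I_t}(w)\big)\Big|.$$
The $jn$ samples are independent. By Assumption 1, the loss class has a sup-norm cover of radius $\rho$ and size at most $(1+4/\rho)^d$. Symmetrization and Dudley's entropy bound (Vershynin, 2018) give
$$\mathbb EZ_A\le\frac{C}{\sqrt{jn}}\int_0^1\sqrt{d\ln(1+4/\rho)}\,d\rho\le\frac\varepsilon2$$
when $C_1$ is large enough. By the bounded-differences inequality, $\Pr[Z_A>\varepsilon]\le e^{-jn\varepsilon^2/2}\le(\delta/T)^j$.

There are at most $T^j$ such sets, so with probability at least $1-\delta$ all of them have $Z_A\le\varepsilon$. On this event, at any $w$, fewer than $j$ tasks overestimate their group's risk by more than $\varepsilon$, and fewer than $j$ underestimate it by more than $\varepsilon$.

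Among the $j$ tasks of $\mathcal M$ with the largest losses, one therefore has $\hat L_t(w)\le\phi(w)+\varepsilon$. This proves (i). Among $2j-1$ tasks of group $k$, at least $j$ have $\hat L_t(w)\ge L_k(w)-\varepsilon$. This proves (ii). □

*Proof of Proposition 1.* If $R=T$, every group has at least $N\ge2j-1$ stored tasks. Otherwise the number of stored tasks of a group is hypergeometric with mean $\mu\ge4j+8\ln(T/\delta)$. The Chernoff bound remains valid for sampling without replacement (Hoeffding, 1963), so this number is below $\mu/2$ with probability at most $e^{-\mu/8}\le\delta/T$.

Since $K\le T$, every group has at least $2j$ stored tasks with probability at least $1-\delta$. Lemma 1 then gives $|\hat\phi_{\mathcal M}-\phi|\le\varepsilon$ on $\mathcal W$, and hence $\mathcal E(w_T)\le2\varepsilon$. □

*Proof of Corollary 1.* The lower bound is Theorem 1(a), whose right-hand side exceeds $d$ in this range. For the upper bound, apply Proposition 1 with accuracy $\varepsilon/2$ and $\delta=1/6$. The hypotheses give $N\ge2j-1$, $jn=O(d/\varepsilon^2)$ and $n\log T=O(d/\varepsilon^2)$. The reservoir therefore holds $Rn=O(dT/(\varepsilon^2N))$ samples. □

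*Proof of Proposition 2.* For $j=1$, the event in the proof of Lemma 1 says that $|\hat L_t-L_{I_t}|\le\varepsilon$ on $\mathcal W$ for every $t$. Two tasks of one group then differ by at most $2\varepsilon$ everywhere, so at most one of them is stored.

Whether task $t$ is stored or rejected, we afterwards have $L_{I_t}\le\hat\phi_{\mathcal M}+3\varepsilon$ on $\mathcal W$. This remains true as $\mathcal M$ grows. Hence
$$\phi(w_T)\le\hat\phi_{\mathcal M}(w_T)+3\varepsilon\le\hat\phi_{\mathcal M}(w^*)+3\varepsilon\le\phi(w^*)+4\varepsilon.\qquad\square$$

*Proof of Proposition 3.* The model $w_{t-1}$ is independent of $D_t$. By Hoeffding's inequality, $|\hat L_t(w_{t-1})-L_{I_t}(w_{t-1})|\le\varepsilon$ for all $t$, except with probability at most $2Te^{-2n\varepsilon^2}\le\delta$. Assume this event and the event of Lemma 1.

Once $2j-1$ tasks of group $k$ are stored, each later task of that group satisfies
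$$\hat L_t(w_{t-1})\le L_k(w_{t-1})+\varepsilon\le\hat\phi_{\mathcal M}(w_{t-1})+2\varepsilon$$
and is rejected. So at most $2jK$ tasks are stored, and the longest run of rejections has length at least $(T-2jK)/(2jK+1)\ge H$.

During that run the buffer $\mathcal M$ and the model $w$ are constant, and every group $k$ has a rejected task $t$. Therefore
$$L_k(w)\le\hat L_t(w)+\varepsilon\le\hat\phi_{\mathcal M}(w)+3\varepsilon\le\hat\phi_{\mathcal M}(w^*)+3\varepsilon\le\phi(w^*)+4\varepsilon.\qquad\square$$
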